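# Backtracking Line Search for System Identification and Convex Optimization with Non-Smooth Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yalcin, Kim, and Lavaei observed that backtracking works well in a subgradient method for non-smooth system identification, and they left its analysis open. We answer their question through a complexity theory for line search on general non-smooth convex functions. The monotone Armijo rule can stall forever on an instance of their model. The standard non-monotone rule of Zhang and Hager converges linearly on every Lipschitz, sharp convex function with condition number $\kappa$ once its memory is of order $\kappa^2$, and this order is necessary. Its worst-case cost of halving the error is $\kappa^{\Theta(1/c)}$, so the Armijo constant $c$ determines the exponent. A simple choice of the first trial step lowers the cost to the optimal $\mathcal O(\kappa^2)$ for every $c$. The upper bounds are dimension-free and allow the objective to change as measurements arrive.

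## 1. Introduction

A linear system that is attacked intermittently can be learned exactly from one trajectory by minimizing a sum of unsquared residual norms (Feng and Lavaei, 2021; Zhang et al., 2025). To do so in real time, Yalcin, Kim, and Lavaei (2025) take one subgradient step per measurement. They prove linear convergence for step sizes that use the true system or the optimal value. In their experiments, backtracking does about as well with neither piece of information, and they ask for a theory of this behavior.

The obstacle is not specific to system identification. Line search is a standard tool for smooth objectives, but it can converge to a non-optimal kink of a convex function (Wolfe, 1975; Asl and Overton, 2020). Existing rate guarantees avoid this by supplying a scale from outside. Ferreira et al. (2023) and Krejić et al. (2022) tie the steps to a prescribed sequence, and Nesterov (2015) inserts the target accuracy into the acceptance test. Aragón-Artacho et al. (2025) and Kanzow et al. (2026) analyze standard non-monotone rules on upper-$\mathcal C^2$ functions, a class whose convex members are differentiable.

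Linear convergence on sharp functions is available by other means. These include the step size of Polyak (1969), geometric schedules (Goffin, 1977; Kim, 2025), and the parameter-free methods of Jiang et al. (2026). None of them explains what an ordinary line search does.

We study the rule of Zhang and Hager (2004), which compares each trial point with a running average of past objective values. To our knowledge, no complexity bound was known for it on general non-smooth convex functions. ***Our contribution is threefold:***

1. **Upper bounds.** With memory of order $\kappa^2$, the rule converges linearly for every choice of subgradients and all sufficiently large trial steps. With a calibrated trial step, it matches the rate of the Polyak step size without using the optimal value.
2. **Lower bounds.** Memory of order $\kappa^2$ is necessary. Without calibration, the worst-case exponent of $\kappa$ is of order $1/c$, whatever memory is used.
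3. **System identification.** Monotone backtracking can fail under all the assumptions of Yalcin, Kim, and Lavaei. The non-monotone rule succeeds under the same assumptions.

**Notation:** We write $\|\cdot\|$ for the Euclidean norm, which is the Frobenius norm for matrices. We set $a_+=\max\{a,0\}$ and $\log_+a=(\log a)_+$. The minimum value of $F$ is $F^*$, and $\{F\le \ell\}$ is a sublevel set.

## 2. Non-smooth Estimator and Disturbance Model

Consider the system $x_{t+1}=\bar Ax_t+\bar d_t$ in $\mathbb R^n$. The unknown matrix $\bar A$ is estimated by minimizing
$$f_T(A)=\sum_{t=0}^{T-1}\|x_{t+1}-Ax_t\|.\tag{NSE}$$
We use the model of Yalcin, Kim, and Lavaei (2025).

**Assumption 1.** The operator norm $\rho$ of $\bar A$ is less than one. Attacks occur independently with probability $p\in(0,1)$, and $\bar d_t=0$ otherwise. Given the past and an attack, $\bar d_t/\|\bar d_t\|$ has mean zero and the second-moment matrix of $x_{t+1}$ is at least $\lambda^2I_n$. The variables $\|x_0\|$ and, conditionally, $\|\bar d_t\|$ are sub-Gaussian with parameter $\sigma$.

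Under this assumption, with probability at least $1-\delta$,
$$f_T(A)-f_T(\bar A)\ge\mu T\|A-\bar A\|\quad\text{for all }A\text{ and all }T\ge T^{(burn)},\tag{1}$$
$$\sum_{t<T}\|x_t\|\le LT,\qquad \|x_T\|\le L\sqrt{\log(eT)}\quad\text{for all }T\ge1.\tag{2}$$
Here $T^{(burn)}$ is the finite burn-in time of that paper, and
$$\mu=\Omega\Big(\frac{\lambda^5p(1-p)}{\sigma^4}\Big),\qquad L=\mathcal O\Big(\frac{\sigma\sqrt{\log(2/\delta)}}{1-\rho}\Big).$$
Inequality (1), and the first part of (2) for $T=\Omega(\log(1/\delta))$, are from their Appendix C, which builds on Zhang et al. (2025). The rest of (2) is a union bound, since each $\|x_t\|$ has sub-Gaussian norm $\mathcal O(\sigma/(1-\rho))$. These facts are used only in Corollary 2.

**Definition 1.** A convex function $F:\mathbb R^d\to\mathbb R$ is *$\mu$-sharp* if it has a minimizer and $F(z)-F^*\ge\mu\operatorname{dist}(z,\arg\min F)$ for all $z$. If $F$ is also $L$-Lipschitz, its condition number is $\kappa=L/\mu$.

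Thus $f_T/T$ is $L$-Lipschitz, and it is $\mu$-sharp after the burn-in time.

## 3. Subgradient Method with Backtracking

Throughout, $c\in(0,1)$ is the Armijo constant and $\alpha\in(0,1)$ is the backtracking factor.

### 3.1 Subgradient Method with Monotone Backtracking

The monotone rule takes $G\in\partial f_T(\hat A^{(T)})$ and sets $\hat A^{(T+1)}=\hat A^{(T)}-\beta G$. Here $\beta$ is the largest of $\bar\beta,\alpha\bar\beta,\alpha^2\bar\beta,\dots$ that decreases $f_T$ by at least $c\beta\|G\|^2$.

**Theorem 1.** *Fix $c,\alpha,\delta\in(0,1)$ and $\bar\beta>0$. There is a system with $n=2$ and bounded i.i.d. disturbances that satisfies Assumption 1 and has the following property. If $\hat A^{(1)}$ is an independent standard Gaussian matrix, then with probability at least $1-\delta$ the monotone rule gives $\inf_T\|\hat A^{(T)}-\bar A\|>0$.*

The proof is in Appendix A. It uses the mechanism of Asl and Overton (2020) and shows that fresh measurements do not free the iterates.

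### 3.2 Subgradient Method with Non-monotone Backtracking

Algorithm 1 acts on a sequence of convex functions $F_k$. It maintains a *slack* $s_k>0$ by which the objective may rise.

> **Algorithm 1.** Choose $z_0$, $s_0>0$, and forgetting rates $\theta_k\in(0,1)$. For $k=0,1,\dots$:
>
> (i) Take any $g_k\in\partial F_k(z_k)$. If $g_k=0$, leave all variables unchanged and go to the next $k$. Otherwise choose a trial step $\bar\beta_k>0$.
>
> (ii) Let $\beta_k$ be the largest $\beta\in\{\bar\beta_k,\alpha\bar\beta_k,\alpha^2\bar\beta_k,\dots\}$ such that
> $$F_k(z_k-\beta g_k)\le F_k(z_k)+s_k-c\beta\|g_k\|^2.\tag{3}$$
> (iii) Set $z_{k+1}=z_k-\beta_kg_k$.
>
> (iv) Set $s_{k+1}=(1-\theta_k)\big(s_k+F_k(z_k)-F_k(z_{k+1})\big)$.

Write $R_k=F_k(z_k)+s_k$ and $E_k=R_k-F_k^*$. For a fixed objective $F$, step (iv) says
$$R_{k+1}=(1-\theta_k)R_k+\theta_kF(z_{k+1}).$$
This is the Zhang–Hager rule, with memory $1/\theta_k$. Their constant parameter $\eta$ gives rates $\theta_k$ that decrease to $1-\eta$. They start from $s_0=0$. In that case the slack is positive after the first step whenever $F$ is differentiable at the non-optimal point $z_0$.

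We consider two kinds of trial steps.

**(a) Calibrated steps.** With $H_{-1}=0$ and $a_c=8\log(4/c)$, set
$$\bar\beta_k=\frac{s_k}{\max\{H_{k-1},\,a_c\|g_k\|^2\}},\qquad H_k=\frac{s_k}{\beta_k}.$$
In this case let $m=2$ and $\Lambda=1$.

**(b) General steps.** The trial steps are arbitrary, subject to $\bar\beta_k\ge s_k/(2L^2)$. In this case fix any $m\ge2$ with $cm>1$, and let $\Lambda=\kappa^m$.

For a fixed objective we have $s_k\le E_0$. Case (b) therefore covers all trial steps bounded below by some $\beta_{\min}$, after increasing $L$ to $\sqrt{E_0/(2\beta_{\min})}$ if necessary. This includes plain backtracking and safeguarded Barzilai–Borwein steps.

**Theorem 2.** *There is a constant $C=C(c,\alpha,m)$ with the following property. Let every $F_k$ be convex and $L$-Lipschitz. Suppose that, for $k\ge k_0$, the functions $F_k$ are $\mu$-sharp, the rates $\theta_k$ are non-increasing, and*
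$$\theta_k\le\frac1{C\kappa^2},\qquad \operatorname{Lip}(F_{k+1}-F_k)\le\frac{\mu\theta_k}{C\Lambda}.\tag{4}$$
*Then for every $N\ge k_0$, either $z_k$ minimizes $F_k$ for some $k_0\le k<N$, or*
$$F_N(z_N)-F_N^*\le E_N\le2E_{k_0}\sqrt{\frac{E_{k_0}}{s_{k_0}}}\,\exp\Big(-\frac1{C\Lambda}\sum_{k=k_0}^{N-1}\theta_k\Big).$$

For a fixed objective and $\theta_k=1/(C\kappa^2)$, accuracy $\epsilon$ takes $\mathcal O(\Lambda\kappa^2\log(1/\epsilon))$ iterations. The initial slack enters only through a logarithm.

The difficulty is to prevent the slack, and with it the step size, from collapsing near a kink. The distance to the minimizer cannot detect such a collapse. Appendix B uses the distances to all sublevel sets at once, through the potential
$$\int_0^W\Big(\frac{\operatorname{dist}(z_k,\{F_k\le R_k-h\})}{h}\Big)^m\frac{dh}h.$$
When the slack is small compared with $W$, each iteration lowers this potential by a fixed amount, *however short the step is*. The slack must therefore recover.

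Comparison with non-optimal points is familiar from last-iterate analysis (Shamir and Zhang, 2013), and the integration over levels was suggested by the lemma of Gehring (1973). Steps proportional to an accumulated gain, as in (a), are reminiscent of coin betting (Orabona and Pál, 2016).

The theorem also yields a rate without sharpness.

**Corollary 1.** *Let $F$ be convex and $L$-Lipschitz, with $F(z_0)>F^*+\epsilon$. Suppose that every point of $\{F\le F^*+\epsilon/2\}$ is within distance $D$ of a minimizer. Set $\kappa=2LD/\epsilon$ and $\theta_k=1/(C\kappa^2)$. Then Algorithm 1 evaluates $F$ at an $\epsilon$-optimal point within*
$$\mathcal O\Big(\Lambda\,\frac{L^2D^2}{\epsilon^2}\log\frac{2E_0^2}{s_0\epsilon}\Big)$$
*iterations.*

For system identification, run Algorithm 1 from $T=1$ with $F_T=f_T/T$ and $z_T=\hat A^{(T)}$. This takes one subgradient step per measurement.

**Corollary 2.** *Suppose that (1) and (2) hold and that $\theta_T$ is non-increasing. Let $T_1\ge T^{(burn)}$ satisfy*
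$$\frac{2C\Lambda\kappa\sqrt{\log(eT)}}T\le\theta_T\le\frac1{C\kappa^2}\quad\text{for all }T\ge T_1.$$
*Then, from time $T_1$ until an iterate equals $\bar A$,*
$$\|\hat A^{(T)}-\bar A\|\le\frac{2E_{T_1}^{3/2}}{\mu\,s_{T_1}^{1/2}}\exp\Big(-\frac1{C\Lambda}\sum_{t=T_1}^{T-1}\theta_t\Big).$$

With calibrated steps and $\theta_T=1/(C\kappa^2)$, one can take $T_1=\max\{T^{(burn)},\tilde{\mathcal O}(\kappa^3)\}$. The error bound then contracts by $1-\Omega(\kappa^{-2})$ per measurement, as for the Polyak step size. If no bound on $\kappa$ is available, take $\theta_T=\frac12T^{-a}$ with any $a\in(0,1)$. A finite $T_1$ then exists, and the error is $\exp(-\Omega(T^{1-a}))$. Both corollaries are proved in Appendix C.

### 3.3 Lower Bounds for Non-monotone Backtracking

Neither the memory requirement nor the exponent $1/c$ is an artifact of the analysis.

**Theorem 3.**

*(i) Let $\theta_k=\theta\ge4/(c\kappa^2)$. There is a sharp convex function on $\mathbb R^2$ with condition number $\kappa$, with a choice of subgradients, on which Algorithm 1 stays bounded away from the minimizer. This holds for all trial steps and an open set of initial pairs $(z_0,s_0)$.*

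*(ii) Let $c\le10^{-4}$, $c\kappa^2\ge1$, $\alpha=1/2$, and $\bar\beta_k=1$. For every sequence $\theta_k\in(0,1)$, there are a sharp polyhedral convex function with condition number $\kappa$ and an initial pair with $E_0=9s_0$ such that*
$$F(z_k)-F^*>\tfrac12\big(F(z_0)-F^*\big)\qquad\text{for all }k<(c\kappa^2)^{1/(1500c)}.$$
*The function is differentiable at these iterates, and the trial steps satisfy (b).*

The proof is in Appendix D. As usual for dimension-free lower bounds, the dimension in (ii) grows with the number of iterations. For $c\le10^{-4}$, Theorems 2 and 3 place the worst-case exponent of $\kappa$ for plain backtracking, with the best memory, between $1/(750c)$ and $2+1/c$. For smooth objectives, $c$ changes only a constant factor in the standard bounds.

## 4. Time Complexity Analysis

The table gives the amortized number of iterations needed to halve the error bound, with constants depending on $c$, $\alpha$, and $m$. The last three rows use $\theta=1/(C\kappa^2)$.

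| Rule | Worst-case iterations |
|---|---|
| Monotone, or memory at most $c\kappa^2/4$ | may stall |
| General trial steps, $c\le1/2$ | $\mathcal O(\kappa^{2+m})$ for every $m>1/c$, and $\Omega(\kappa^{1/(750c)})$ if $c\le10^{-4}$ |
| General trial steps, $c>1/2$ | $\mathcal O(\kappa^4)$ |
| Calibrated trial steps, any $c$ | $\mathcal O(\kappa^2)$ |

In high dimension, no first-order method improves on the order $\kappa^2$ (Nemirovski and Yudin, 1983).

With calibrated steps, each rejected trial multiplies $H_k$ by $1/\alpha$, and $H_k=\mathcal O(L^2)$ by Appendix B. If $g$ is the first nonzero subgradient, the entire run therefore has $\mathcal O(1+\log(L/\|g\|))$ rejected trials. For (NSE), the cost at time $T$ is $\mathcal O(Tn^2)$ apart from these trials. This is the cost of the subgradient step alone.

## 5. Conclusion

The Zhang–Hager line search solves non-smooth convex problems in polynomially many iterations, provided that its memory is of order at least $\kappa^2$. Its Armijo constant determines the degree of the polynomial, and a calibrated trial step makes that degree optimal. In non-smooth system identification, the rule attains the Polyak rate without the optimal value, while monotone backtracking can fail.

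We have determined the exponent for general trial steps only up to a constant factor. In particular, we do not know whether the bound $\kappa^4$ for $c>1/2$ can be improved.

## References

- F. J. Aragón-Artacho, R. Campoy, P. Pérez-Aros, and D. Torregrosa-Belén. Nonmonotone subgradient methods based on a local descent lemma. arXiv:2510.19341, 2025.
- A. Asl and M. L. Overton. Analysis of the gradient method with an Armijo–Wolfe line search on a class of nonsmooth convex functions. *Optim. Methods Softw.*, 2020.
- H. Feng and J. Lavaei. Learning of dynamical systems under adversarial attacks. *CDC*, 2021.
- O. P. Ferreira, G. N. Grapiglia, E. M. Santos, and J. C. O. Souza. A subgradient method with non-monotone line search. *Comput. Optim. Appl.*, 2023.
- F. W. Gehring. The $L^p$-integrability of the partial derivatives of a quasiconformal mapping. *Acta Math.*, 1973.
- J.-L. Goffin. On convergence rates of subgradient optimization methods. *Math. Program.*, 1977.
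- N. Harvey, C. Liaw, Y. Plan, and S. Randhawa. Tight analyses for non-smooth stochastic gradient descent. *COLT*, 2019.
- L. Jiang, K. Tang, and Z. Zhang. Optimal parameter-free first-order methods for convex optimization with unknown growth and smoothness. arXiv:2607.11878, 2026.
- C. Kanzow, J. Krüger, and L. Lehmann. Projected subgradient methods for a class of nonsmooth and nonconvex optimization problems. arXiv:2609.02517, 2026.
- J. Kim. Revisiting the geometrically decaying step size: Linear convergence for smooth or non-smooth functions. arXiv:2508.13569, 2025.
- N. Krejić, N. Krklec Jerinkić, and T. Ostojić. Spectral projected subgradient method for nonsmooth convex optimization problems. arXiv:2203.12681, 2022.
- A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- Y. Nesterov. Universal gradient methods for convex optimization problems. *Math. Program.*, 2015.
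- F. Orabona and D. Pál. Coin betting and parameter-free online learning. *NeurIPS*, 2016.
- B. T. Polyak. Minimization of unsmooth functionals. *USSR Comput. Math. Math. Phys.*, 1969.
- O. Shamir and T. Zhang. Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes. *ICML*, 2013.
- P. Wolfe. A method of conjugate subgradients for minimizing nondifferentiable functions. *Math. Program. Study*, 1975.
- B. Yalcin, J. Kim, and J. Lavaei. Subgradient method for system identification with non-smooth objectives. arXiv:2503.16673, 2025.
- H. Zhang and W. W. Hager. A nonmonotone line search technique and its application to unconstrained optimization. *SIAM J. Optim.*, 2004.
- H. Zhang, B. Yalcin, J. Lavaei, and E. D. Sontag. Exact recovery guarantees for parameterized nonlinear system identification problem under sparse disturbances or semi-oblivious attacks. *TMLR*, 2025.

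# Appendix

## A. Proof of Theorem 1

Let $\bar A=0$ and $x_0=e_1$. At attack times, draw $\bar d_t$ uniformly from $\{\pm e_1,\pm pe_2\}$. Assumption 1 holds with $\lambda=p/\sqrt2$. We will take $p$ small.

We first show that, almost surely, $f_T$ is differentiable at $\hat A^{(T)}$ for every $T$. Fix the trajectory. The function $f_T$ is analytic outside finitely many affine subspaces of codimension two, whose complement is connected. There, $\det(I-\beta\nabla^2f_T(A))$ is analytic. It tends to one along $A=tI_2$ as $t\to\infty$, so it is nonzero almost everywhere. Preimages of null sets under $A\mapsto A-\beta\nabla f_T(A)$ are therefore null. There are countably many finite sequences of step sizes, so the iterates almost surely avoid these subspaces.

Split the trajectory into cycles that start at the visits to $\pm e_1$. Let $Y_i$ be the indicator that the state after the $i$th visit is nonzero, plus $p$ times the number of visits to $\pm pe_2$ in cycle $i$. The $Y_i$ are i.i.d. with mean $2p$. By the maximal inequality for averages, with probability at least $1-2\sqrt p$,
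$$\sum_{i\le j}Y_i\le j\sqrt p\qquad\text{for all }j\ge1.$$

Work on this event. Let $N_T$ count the times $t<T$ with $x_t=\pm e_1$ and $x_{t+1}=0$, and write
$$f_T(A)=N_T\|Ae_1\|+h_T(A).$$
If $j$ cycles have started before time $T$, then $N_T\ge(1-\sqrt p)j$ and $\operatorname{Lip}(h_T)\le j\sqrt p$. Hence $\operatorname{Lip}(h_T)\le\varepsilon N_T$, where $\varepsilon=\sqrt p/(1-\sqrt p)$.

The gradient thus satisfies $\|G\|\ge(1-\varepsilon)N_T$ and $\|Ge_2\|\le\varepsilon N_T$. Let $l_T$ be the length of step $T$. The Armijo inequality gives
$$\|\hat A^{(T)}e_1\|-\|\hat A^{(T+1)}e_1\|\ge(c-2\varepsilon)l_T.$$
The second column moves by at most $\varepsilon l_T/(1-\varepsilon)$ in this step. For $\varepsilon<c/2$, its total movement is therefore at most
$$\frac{\varepsilon\|\hat A^{(1)}e_1\|}{(1-\varepsilon)(c-2\varepsilon)}.$$
With probability tending to one as $p\to0$, this is less than $\|\hat A^{(1)}e_2\|/2$. The second column then stays bounded away from zero. ∎

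## B. Proof of Theorem 2

The constants $C_0,C_1,\dots$ depend only on $(c,\alpha,m)$. The constant $C$ is chosen last.

### B.1 Preliminaries

Every $\beta\le s_k/(2L^2)$ satisfies (3). With $C_0=\max\{a_c,2/\alpha\}$, we therefore have $\beta_k\ge s_k/(C_0L^2)$ in both cases. In case (a) this follows by induction, and $H_k$ is non-decreasing with
$$a_c\|g_k\|^2\le H_k\le C_0L^2.$$
We now shift indices so that $k_0=0$. We assume that $z_k$ does not minimize $F_k$ for $k<N$, so that $\|g_k\|\ge\mu$ for those $k$.

Let $F$ be convex, $L$-Lipschitz and $\mu$-sharp. Moving from a point $v$ toward its nearest minimizer shows that
$$\operatorname{dist}(v,\{F\le\ell\})\le(F(v)-\ell)_+/\mu\qquad\text{for }\ell\ge F^*.\tag{5}$$
For a state $(F,z,s)$, put $R=F(z)+s$ and $E=R-F^*$. For $h,W\in(0,E]$, define
$$\Delta(h)=\operatorname{dist}(z,\{F\le R-h\}),\qquad\Phi(W)=\int_0^W\Big(\frac{\Delta(h)}h\Big)^m\frac{dh}h.$$
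The function $\Delta$ vanishes on $(0,s]$. On $(s,E]$, the ratio $\Delta(h)/(h-s)$ is non-decreasing by convexity, and it lies in $[1/L,1/\mu]$. In particular,
$$\mu^m\Phi(W)\le\log_+\frac Ws,\qquad\mu^m\big(\Phi(W')-\Phi(W)\big)\le\log_+\frac{W'}W.\tag{6}$$

Fix an iteration $k$ and drop its index. A superscript $+$ refers to the state $(F_k,z_{k+1},s_{k+1})$, in which the objective has not yet changed. Put
$$b=\beta\|g\|^2,\qquad M=\max\{s,s^+\},\qquad\omega=\beta/M.$$
For $\theta\le1/2$, the test (3), convexity, and step (iv) give
$$c(1-\theta)b\le s^+\le s+b,\qquad R-R^+=\frac{\theta s^+}{1-\theta}\le\theta E,\tag{7}$$
and hence
$$\frac1{(C_0+1)L^2}\le\omega\le\frac2{c\mu^2}.\tag{8}$$

Let $\gamma=\frac14$ in case (a), and $\gamma=\frac14\big(1-\frac1{cm}\big)$ in case (b). By (4) and (8), a large enough $C$ ensures that
$$\theta\le2\gamma\le\tfrac12,\qquad\tau:=\frac{4\theta}{\mu^2\omega}\le2\gamma.$$

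### B.2 One iteration

**Lemma 1.** *For every $0<W\le E/2$, there is $\psi\in[1/L,1/\mu]$ such that*
$$\Phi^+(W)-\Phi(W)\le\omega\,\psi^{m-2}\Big(\frac{mM}W-\gamma\Big).$$

*Proof.* By (7), $W\le E^+$, so $\Phi^+(W)$ is defined. If $W\le s^+$, the left side is non-positive and the right side is positive. Assume that $W>s^+$.

*Step 1: one sublevel set.* Fix $h\in(s^+,W]$, and let $\hat\Delta=\operatorname{dist}(z^+,\{F\le R-h\})$.

If $h\ge M$, set $t=1$ and let $v$ be the projection of $z$ onto this sublevel set. Since $\langle g,z-v\rangle\ge h-s\ge h-M$,
$$\hat\Delta^2\le\|z^+-v\|^2\le\Delta(h)^2+\beta b-2\beta(h-M).$$

If $h<M$, then $M=s$, and we set $t=(h-s^+)/(s-s^+)$. Since $F(z^+)\le R-s^+$, the point $tz+(1-t)z^+$ lies in the sublevel set. Hence $\hat\Delta^2\le t^2\beta b$.

By (5) and (7), $\Delta^+(h)\le\hat\Delta+2\theta s^+/\mu$ and $\Delta^+(h)\le(h-s^+)/\mu$. In both cases, therefore,
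$$\Delta^+(h)^2-\Delta(h)^2\le\beta\big[bt^2-2(h-M)_+\big]+\frac{4\theta s^+(h-s^+)}{\mu^2}.\tag{9}$$

*Step 2: integration over the levels.* Put $q=m-2$, $r=s^+/M$, $y=s^+/h$ and $y_0=s^+/W$. Write $\Delta^+(h)/h=\psi(y)(1-y)$. By Section B.1, $\psi(y)$ is non-increasing and lies in $[1/L,1/\mu]$.

For $u,v\ge0$, we have $u^m-v^m\le\frac m2u^q(u^2-v^2)$. Levels $h\le s^+$ contribute nothing to $\Phi^+$. Thus (9) gives
$$\Phi^+(W)-\Phi(W)\le\frac{m\omega}{2r}\int_{y_0}^1\psi(y)^q(1-y)^qK(y)\,dy,$$
where
$$K(y)=\frac b{s^+}\,yt^2-2\Big(1-\frac yr\Big)_++\tau r(1-y).$$
Here $t=1$ for $y\le r$, and $t=\frac{r(1-y)}{y(1-r)}$ for $y>r$.

The function $K$ is affine on $[0,r]$, with $K(0)<0<K(r)$, and it is non-negative on $[r,1]$. It therefore changes sign once, at some $y_1$. Let $\psi=\psi(\max\{y_0,y_1\})$. Monotonicity gives $\psi(y)^qK(y)\le\psi^qK(y)$ on $[y_0,1)$. Since $K\ge-2$,
$$\Phi^+(W)-\Phi(W)\le\frac{m\omega}{2r}\,\psi^q\Big(2y_0+\int_0^1(1-y)^qK(y)\,dy\Big).\tag{10}$$

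*Step 3: the remaining integral.* Define
$$I=\int_0^1(1-y)^qyt^2\,dy,\qquad J=\int_0^r(1-y)^q\Big(1-\frac yr\Big)dy.$$
Bernoulli's inequality $1-rv\ge(1-v)^r$ gives
$$J=r\int_0^1(1-rv)^q(1-v)\,dv\ge\frac r{2+rq}\ge\frac rm.\tag{11}$$
We claim that
$$\frac b{s^+}\,I\le2(1-2\gamma)J.\tag{12}$$

Consider case (b). If $r<1$, then $yt^2\le yt=\frac r{1-r}\big[(1-y)-(1-y/r)_+\big]$. The first inequality in (11) then yields
$$I\le\frac r{1-r}\Big(\frac1m-J\Big)\le\frac r{1-r}\Big(\frac{2+rq}{rm}-1\Big)J=\frac{2J}m.$$
If $r=1$, then $J=1/m$ and $I=1/(m(m-1))\le2J/m$. Claim (12) follows because
$$\frac b{ms^+}\le\frac1{cm(1-\theta)}=\frac{1-4\gamma}{1-\theta}\le1-2\gamma.$$

In case (a), $q=0$, $J=r/2$ and $t\le\min\{1,r/y\}$. Hence $I\le r^2(\frac12+\log\frac1r)$. Put $v=b/M$, so that $v\le1/a_c$. Since $s^+\ge cb/2$,
$$\frac{bI}{2Js^+}\le v\Big(\frac12+\log\frac2{cv}\Big)\le v\log\frac4c+v\log\frac1v\le\frac18+\frac1e<\frac12.$$
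This is (12) with $\gamma=1/4$.

By (11) and (12), the integral in (10) is at most $-4\gamma J+\tau r/m\le-2\gamma r/m$. Since $y_0/r=M/W$, the lemma follows. ∎

### B.3 Changing the objective

Let $\zeta_k=\theta_k/(C\Lambda)$. In both cases, $\zeta_k\le\kappa^{-m}/C\le1/2$.

Take $h\in(s^+,E^+]$, and let $v$ be the projection of $z^+$ onto $\{F_k\le R^+-h\}$. Then $\|v-z^+\|\le h/\mu$, so (4) gives $F_{k+1}(v)\le R_{k+1}-(1-\zeta_k)h$. Consequently,
$$\Delta_{k+1}((1-\zeta_k)h)\le\Delta^+(h),$$
and this is trivial for $h\le s^+$. Taking $h=E^+$, and then exchanging the two objectives, also gives
$$(1-\zeta_k)E^+\le E_{k+1}\le E^+/(1-\zeta_k).\tag{13}$$

For a fixed $w\in(0,1/2]$, let $\phi_k=\mu^m\Phi_k(wE_k)$. The bound on $\Delta_{k+1}$ gives $\Phi_{k+1}((1-\zeta_k)W)\le(1-\zeta_k)^{-m}\Phi^+(W)$. Apply this and Lemma 1 with $W=wE_k$. Then use (6) and (13) to move the upper limit to $wE_{k+1}$. The result is
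$$\phi_{k+1}\le(1-\zeta_k)^{-m}(\phi_k+X_k)-2\log(1-\zeta_k),\tag{14}$$
where
$$X_k=\mu^m\omega_k\psi_k^{m-2}\Big(\frac{mM_k}{wE_k}-\gamma\Big).$$

Set $\gamma_1=\gamma/(4m)$ and $C_1=2^m\big(\log(2/\gamma_1)+4m/c\big)+2$. If $M_k\le2wE_k$, then $X_k\le4m/c$ by (8). If also $\phi_k\le C_1$, then (14) implies
$$\phi_{k+1}\le\phi_k+X_k+C_2\zeta_k.\tag{15}$$

### B.4 The slack recovers

Let $u_k=s_k/E_k\in(0,1]$. All indices below are at most $N$.

Fix $k$ and take $w=\min\{1/2,\,2u_k/\gamma_1\}$. Suppose that $u_j<\gamma_1w$ for $j=k+1,\dots,k+l$. By (13), $M_j/E_j\le\max\{u_j,2u_{j+1}\}$ for every $j$. In particular, $M_k\le2wE_k$. By (6), $\phi_k\le\log(2/\gamma_1)$, so (14) gives $\phi_{k+1}\le C_1$.

For $k<j<k+l$, we have $mM_j/(wE_j)\le\gamma/2$. By (8),
$$X_j\le-\frac{\gamma\,\kappa^{-m}}{2(C_0+1)}.$$
For large $C$, induction with (15) shows that $\phi_j$ stays below $C_1$ and falls by at least half this amount at each such step. Since $\phi_j\ge0$, we get $l<n_*:=\lceil C_3\kappa^m\rceil$. We have proved:

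> Within $n_*$ iterations after any index $k$, there is an index $j$ with $u_j\ge\min\{\gamma_1/2,\,2u_k\}$.

Call $j$ *good* if $u_j\ge\gamma_1/2$. The first good index $k_*$ is at most $n_*\log_2(1/u_0)$, and consecutive good indices are at most $n_*$ apart. With $w=1/2$, the argument also shows that $\phi_j\le C_1$ for all $j\ge k_*$.

We claim that, for all $l\le N$,
$$\sum_{j=1}^lu_j\ge\frac1\Lambda\Big(\frac l{C_4}-C_4\kappa^m\log\frac e{u_0}\Big).\tag{16}$$
If no good index has occurred by time $l$, the right side is negative for large $C_4$. Otherwise, in case (b), the claim follows by counting good indices.

In case (a), take $w=1/2$, so that $M_j\le E_j=2wE_j$. We have $\omega_jM_j=s_j/H_j$. Also $M_j\le s_j+b_j\le2s_j$, so $\omega_j\ge1/(2H_j)$. Hence $X_j\le\mu^2(4u_j-1/8)/H_j$. For large $C$, (15) gives
$$\frac{H_j}{\mu^2}(\phi_{j+1}-\phi_j)\le4u_j-\frac1{16},\qquad j\ge k_*.$$
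Sum over $k_*\le j<l$. Since $H_j$ is non-decreasing and $0\le\phi_j\le C_1$, summation by parts bounds the left side below by $-C_0C_1\kappa^2$. Together with the bound on $k_*$, this proves (16).

### B.5 Conclusion of the proof

By (7), concavity of the logarithm, $s^+\le E^+$, and (13),
$$\log\frac{E_k}{E^+}=\log\Big(1+\frac{\theta_k}{1-\theta_k}\cdot\frac{s^+}{E^+}\Big)\ge\theta_k\frac{s^+}{E^+}\ge\frac{\theta_ku_{k+1}}2.$$
Using (13) again,
$$\log E_{k+1}\le\log E_k-\tfrac12\theta_ku_{k+1}+2\zeta_k.$$
For $C\ge C_4$, we have $\theta_0C_4\kappa^m/\Lambda\le1$. Since $\theta_k$ is non-increasing, (16) and summation by parts give
$$\sum_{k<N}\theta_ku_{k+1}\ge\frac1{C_4\Lambda}\sum_{k<N}\theta_k-\log\frac e{u_0}.$$
Therefore
$$\log\frac{E_N}{E_0}\le\frac12\log\frac{eE_0}{s_0}-\Big(\frac1{2C_4}-\frac2C\Big)\frac1\Lambda\sum_{k<N}\theta_k.$$
Taking $C\ge6C_4$ proves the theorem. ∎

## C. Proof of Corollaries 1 and 2

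For Corollary 1, let $\tilde F=\max\{F,F^*+\epsilon/2\}$. Take $z$ with $F(z)>F^*+\epsilon/2$, and let $z^*$ be the nearest minimizer of $F$. Let $v$ be the point of the segment $[z^*,z]$ with $F(v)=F^*+\epsilon/2$. The minimizer nearest to $v$ is also $z^*$, so $\|v-z^*\|\le D$. By convexity,
$$F(z)-F(v)\ge\frac\epsilon{2D}\|z-v\|.$$
Thus $\tilde F$ is $\epsilon/(2D)$-sharp. The runs on $F$ and $\tilde F$ coincide until a point with $F\le F^*+\epsilon/2$ is evaluated. Apply Theorem 2 to $\tilde F$ with accuracy $\epsilon/2$.

For Corollary 2,
$$F_{T+1}(A)-F_T(A)=\frac{\|x_{T+1}-Ax_T\|-F_T(A)}{T+1}.$$
By (2), this function has Lipschitz constant at most $2L\sqrt{\log(eT)}/T$. Hence (4) holds for $T\ge T_1$. Apply Theorem 2 with $k_0=T_1$, and then use (1). ∎

## D. Proof of Theorem 3

### Part (i)

The hypothesis implies $\kappa>2$. Let
$$F(u,v)=\sqrt{\kappa^2-1}\,|u|+|v|,$$
so that $\mu=1$ and $L=\kappa$. Choose subgradients with the convention $\operatorname{sign}(0)=1$, so that all have norm $\kappa$. Start from any pair with $R_0<2|v_0|$.

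By (3), $R_k-R_{k+1}\ge\theta c\kappa^2\beta_k\ge4\beta_k$. Since $R_k\ge0$, we get $\sum_k\beta_k\le|v_0|/2$. The coordinate $v$ moves by $\beta_k$ at step $k$, so $|v_k|\ge|v_0|/2$ for all $k$.

### Part (ii)

We prescribe a long run and then construct a convex function that produces it. Gradients with a similar triangular structure appear in Harvey et al. (2019). Here they are arranged along a recursive pattern of step sizes.

*Step 1: step sizes.* Put $\varepsilon=1000c\le0.1$ and
$$J=\Big\lfloor\frac{\log(2c\kappa^2)}{\log(1+\varepsilon)}\Big\rfloor\ge\frac{\log(c\kappa^2)}\varepsilon.$$
Define words recursively by
$$\mathcal W_J=(J),\qquad\mathcal W_\ell=(\ell)\,\mathcal W_{\ell+1}\,(\ell)\,\mathcal W_{\ell+1}\,(\ell).$$
Write $\mathcal W_0=(\ell_0,\dots,\ell_{N-1})$. Adjacent letters differ by one, and $N\ge2^J\ge(c\kappa^2)^{1/(1500c)}$. Set
$$\beta_k=16^{-\ell_k},\qquad\nu_k=(1+\varepsilon)^{\ell_k},\qquad B_k=\beta_k\nu_k.$$
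An interval of indices whose smallest letter is $\ell$ lies in a single copy of $\mathcal W_\ell$. That copy has at most $3\cdot2^i$ letters equal to $\ell+i$. Since $3/(1-2.2/16)<3.5$, every interval satisfies
$$\sum_i\beta_i\le3.5\max_i\beta_i,\qquad\sum_iB_i\le3.5\max_iB_i.\tag{17}$$

*Step 2: gradients.* Take mutually orthogonal vectors $e_0,\dots,e_{N-1}$ with $\|e_k\|^2=\nu_k$. Take vectors $h_0,\dots,h_J$, orthogonal to all the $e_k$, with
$$\langle h_\ell,h_{\ell'}\rangle=4c(1+\varepsilon)^{\min\{\ell,\ell'\}}.$$
Partial sums of suitably scaled orthogonal vectors have this property. Define
$$S_k=\{i<k:\ell_j>\ell_i\text{ for all }i<j<k\},\qquad g_k=e_k+h_{\ell_k}-70c\sum_{i\in S_k}e_i.$$
For $i\le k$, put
$$Q_{ik}=4c\min\{\nu_i,\nu_k\}+(70c)^2\sum_{j\in S_i\cap S_k}\nu_j.$$
Then $\|g_i\|^2=\nu_i+Q_{ii}$, and for $i<k$,
$$\langle g_i,g_k\rangle=Q_{ik}-70c\,\nu_i\mathbf 1\{i\in S_k\}.\tag{18}$$
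The indices in $S_i$ carry distinct letters, all at most $\ell_i+1$. Hence $\sum_{j\in S_i}\nu_j\le1.21\nu_i/\varepsilon$, and
$$4c\min\{\nu_i,\nu_k\}\le Q_{ik}\le10c\,\nu_i.\tag{19}$$
In particular, $b_k:=\beta_k\|g_k\|^2\le1.001B_k$.

*Step 3: points and values.* Start from $z_0=0$, $\varphi_0=0$ and $s_0=c$. Define
$$z_{k+1}=z_k-\beta_kg_k,\qquad\varphi_{k+1}=\varphi_k+s_k-cb_k,\qquad s_{k+1}=(1-\theta_k)cb_k.$$
Fix $j<k<N$. Let $i^*$ be the last index in $[j,k)$ with the smallest letter. Then $i^*\in S_k$, and $B^*:=B_{i^*}$ is the largest $B_i$ in this interval.

The quantity $\varphi_i+s_i$ decreases by $\theta_icb_i$ at step $i$, so
$$-s_j\le\varphi_j-\varphi_k\le c\sum_{i=j}^{k-1}b_i.$$
Moreover, $s_j\le17cB_j$, because $B_0=1$ and $B_{j-1}\le16B_j$. With (17), this gives
$$-17cB^*\le\varphi_j-\varphi_k\le3.6cB^*.\tag{20}$$

By (17)–(20),
$$\langle g_k,z_j-z_k\rangle=\sum_{i=j}^{k-1}\beta_i\langle g_i,g_k\rangle\le35cB^*-70cB^*<\varphi_j-\varphi_k.\tag{21}$$

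For the opposite inequality, the indices $i$ with $j\in S_i$ form an interval whose letters are at least $\ell_j-1$. By (17), their step sizes sum to at most $56\beta_j$. Since $\nu_{i^*}\le\nu_j$, (18) and (19) give
$$\langle g_j,z_j-z_k\rangle\ge B_j-70c\cdot56B_j+\beta_{i^*}Q_{ji^*}\ge4cB^*>\varphi_j-\varphi_k.\tag{22}$$

*Step 4: the function.* Let
$$F(z)=\max\Big\{-8c,\ \max_{k<N}\big[\varphi_k+\langle g_k,z-z_k\rangle\big]\Big\}.$$
Every $g_k$ satisfies $\langle g_k,h_0\rangle=4c=\|h_0\|^2$. Moving along $-h_0/\|h_0\|$ therefore lowers every non-constant piece at rate $2\sqrt c$. Hence $F^*=-8c$, and $F$ is $\mu$-sharp with $\mu=2\sqrt c$. Also $\|g_k\|^2\le1.001(1+\varepsilon)^J\le4c\kappa^2$, so $F$ is $L$-Lipschitz with $L=\kappa\mu$.

By (20) with $j=0$, $\varphi_k\ge-3.6c$ for all $k<N$. Together with (21) and (22), this shows that piece $k$ is the only active piece at $z_k$. Thus $F(z_k)=\varphi_k$ and $\nabla F(z_k)=g_k$. We have $E_0=9c=9s_0$, and the trial step $1$ satisfies (b).

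Finally, for $k<N-1$, the convex function
$$\beta\mapsto F(z_k-\beta g_k)-F(z_k)-s_k+c\beta\|g_k\|^2$$
is negative at $0$ and zero at $\beta_k$. It is therefore positive beyond $\beta_k$, and halving from $1$ returns exactly $\beta_k$. Algorithm 1 thus generates $z_0,\dots,z_{N-1}$. At each of these points,
$$F(z_k)-F^*\ge4.4c>\tfrac12\big(F(z_0)-F^*\big).\qquad∎$$
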